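\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{A Short Proof of the Single-Parameter Level Dynamics\\ of Generalized Gaussian Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Shukla's theorem on the eigenvalues of a real-symmetric or complex-Hermitian $N\times N$ matrix perturbed by independent centered Gaussian elements of arbitrary variances. The theorem says that, when the perturbation strength and the variances move together along certain curves, the eigenvalue density obeys Dyson's Fokker-Planck equation exactly, for every $N$ and every initial matrix. The proof uses one Gaussian integration by parts and the eigenvalues of a $2\times2$ matrix.

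The same calculation bounds the error in this equation when the elements are independent, symmetric and sub-Gaussian, with a common off-diagonal variance. For bounded perturbation strength, the energy-averaged error vanishes as $N\to\infty$. This holds for every initial matrix at resolutions much coarser than $N^{1/3}$ level spacings, and at the level spacing itself for delocalized initial matrices. The latter statement is false for arbitrary initial matrices.
\end{abstract}

\maketitle

\section{Introduction}

The energy levels of a complex quantum system move irregularly when an external parameter is varied. After a rescaling, the statistics of this motion appear to be the same for very different systems \cite{SA}. Random matrix theory describes them by the standard Gaussian (SG) ensembles, whose densities are invariant under a change of basis \cite{Mehta}. A physical perturbation, however, often has a preferred basis, in which its elements have unequal variances or are not Gaussian. One would like to know how much of the SG description survives.

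Shukla \cite{S99} found an exact answer for the generalized Gaussian (GG) ensembles, whose elements are independent and have arbitrary variances. If the variances change with the perturbation strength in a suitable way, the eigenvalue density satisfies Dyson's Fokker-Planck (F-P) equation in a single parameter. In this work we prove that theorem in a few lines, for both symmetry classes, all $N$, all variances and all initial matrices. Ref.~\cite{S99} also argues, by orders of magnitude, that for large $N$ the equation holds at fixed variances and for non-Gaussian elements, whatever the initial matrix. This second assertion needs restrictions. We prove an energy-averaged form of it and give counterexamples to the unrestricted one.

Dyson \cite{Dyson} obtained his equation by applying second order perturbation theory to a Brownian motion of matrices. The usual rigorous treatment uses It\^o calculus and shows that the levels do not collide \cite{AGZ}. Narayan and Shastry \cite{NS} reached the same equation for a fixed SG perturbation of growing strength, and Ref.~\cite{S99} extends their calculation, which differentiates both eigenvalues and eigenvectors. Shukla later generalized the result \cite{S00,S05}. The derivation in Ref.~\cite{S05} is the closest to ours. It obtains a diffusion equation for the matrix density, changes variables in the space of ensemble parameters, and passes to the eigenvalues through perturbation identities involving the eigenvectors. For Dyson's model itself, perturbation theory can be avoided by using traces \cite{JS} or the characteristic polynomial \cite{BZ} as coordinates, after which one has to transform back to the levels.

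Our proof rests on two observations. First, once a trivial contraction is removed, Shukla's curves just add the same amount to every variance. The derivative along a curve therefore produces the ordinary Laplacian on matrices. Second, the Laplacian varies one matrix element at a time, so at a diagonal matrix it involves only $2\times2$ blocks. No eigenvector derivative, stochastic process or Jacobian has to be computed. The individual tools are classical, and we claim only the way they are put together. Differentiating a Gaussian average in its covariance goes back at least to Slepian \cite{Slepian}, and the use of a diagonal basis is Dyson's. The formula for the Laplacian, which we prove, is the trace of the known Hessian of a spectral function \cite{LS,DK}. For non-Gaussian elements we use Lindeberg's method, applied to resolvents as in Refs.~\cite{Chatterjee,EY}. The relevance of delocalization to non-Gaussian level dynamics is noted in Ref.~\cite{JS}, and fine resolvent estimates for arbitrary initial matrices, which we do not need, are given in Ref.~\cite{CEH}.

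Section~\ref{sec:gg} contains the theorem and its complete proof. Section~\ref{sec:P} expresses the eigenvalue density through the SG one, and section~\ref{sec:poly} treats non-Gaussian perturbations. Section~\ref{sec:concl} concludes. The appendix proves two estimates used only in section~\ref{sec:poly}.

\section{Generalized Gaussian Case}\label{sec:gg}

We work with real-symmetric ($\beta=1$) or complex-Hermitian ($\beta=2$) matrices and the scalar product $\Tr AA'$. In terms of the matrix units $e_{kl}$, an orthonormal basis $\{B_a\}$ is
\[
e_{kk},\qquad \frac{e_{kl}+e_{lk}}{\sqrt2}\quad(k<l),\qquad\text{and, for }\beta=2,\quad \frac{i(e_{kl}-e_{lk})}{\sqrt2}\quad(k<l).
\]
We write $\partial_a$ for the derivative along $B_a$, and $\nabla^2=\sum_a\partial_a^2$. Fix $\alpha,\Omega>0$ and any matrix $H_0$ of the given class. The model is
\begin{equation}\label{model}
H=e^{-\Omega^2\tau}H_0+\frac h\Omega\,V,\qquad h=\sqrt{1-e^{-2\Omega^2\tau}},
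\end{equation}
where $V=\sum_aV_aB_a$ has the density
\begin{equation}\label{rho}
\rho(V)\propto\exp\Big(-\frac\alpha2\sum_ay_aV_a^2\Big),\qquad y_a>0 .
\end{equation}
In the notation of Ref.~\cite{S99}, $y_a=(1+\delta_{kl})\alpha_{kl}/\alpha$. The SG case is $y_a\equiv1$.

Let $P(\mu,\tau,y)$ be the density of the ordered eigenvalues of $H$ on $\mathcal W=\{\mu_1<\dots<\mu_N\}$. It is smooth in all its arguments for $\tau>0$. Indeed, $H$ has a smooth density, its spectrum is almost surely simple, and on matrices with simple spectrum the eigenvalue map is a proper submersion onto $\mathcal W$.

An \emph{observable} is a smooth function $F$ of the matrix which depends only on the eigenvalues and, together with its derivatives, grows at most polynomially. Symmetric polynomials of the eigenvalues are observables, and so are smooth functions of compact support in $\mathcal W$. We put $f(\mu)=F(\diag\mu)$ and denote the partial derivatives of $f$ by subscripts. Dyson's generator is
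\begin{equation}\label{L}
Lf=-\Omega^2\sum_n\mu_nf_n+\frac1\alpha\Big[\sum_nf_{nn}+\beta\sum_{k<l}\frac{f_k-f_l}{\mu_k-\mu_l}\Big].
\end{equation}
The quotients extend smoothly to $\mu_k=\mu_l$ because $f$ is symmetric.

\begin{theorem}[Shukla]\label{thm1}
Define
\begin{equation}\label{dphi}
\frac{\partial}{\partial\phi}=\frac{\partial}{\partial\tau}+\frac{2\Omega^2}{h^2}\sum_ay_a(1-y_a)\frac{\partial}{\partial y_a}.
\end{equation}
For every $N$, every $H_0$, all $\tau>0$ and all $y_a>0$, each observable satisfies $\partial\av{F(H)}/\partial\phi=\av{Lf}$. In particular, on $\mathcal W$,
\begin{equation}\label{FP}
\frac{\partial P}{\partial\phi}=\Omega^2\sum_n\frac{\partial(\mu_nP)}{\partial\mu_n}
+\frac1\alpha\sum_n\frac{\partial}{\partial\mu_n}\Big[\frac{\partial}{\partial\mu_n}+\sum_{m\ne n}\frac{\beta}{\mu_m-\mu_n}\Big]P .
\end{equation}
\end{theorem}

\begin{proof}
Put $s=e^{2\Omega^2\tau}-1$, so that $\dot s/s=2\Omega^2/h^2$. Then $\partial/\partial\phi$ is the $\tau$-derivative along the curves
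\begin{equation}\label{curves}
y_a=\frac{s}{s+c_a},\qquad c_a\ \text{constant},
\end{equation}
one of which passes through each point $(\tau,y)$. On such a curve we can write, with fixed independent standard normal variables $\xi_a$,
\begin{equation}\label{sigma}
H=e^{-\Omega^2\tau}H_0+\sum_a\sigma_a\xi_aB_a,\qquad \sigma_a^2=e^{-2\Omega^2\tau}\,\frac{s+c_a}{\alpha\Omega^2}.
\end{equation}
Hence $\dot H=-\Omega^2H+\alpha^{-1}\sum_a\sigma_a^{-1}\xi_aB_a$. The derivative of $F$ in the direction $H$ is $\sum_n\mu_nf_n$, since scaling a matrix scales its eigenvalues. Gaussian integration by parts gives $\av{\xi_a\partial_aF}=\sigma_a\av{\partial_a^2F}$. The $\sigma_a$ cancel, and
\begin{equation}\label{step1}
\frac{\partial}{\partial\phi}\av F=\Big\langle-\Omega^2\sum_n\mu_nf_n+\frac1\alpha\nabla^2F\Big\rangle .
\end{equation}

Orthogonal or unitary conjugation is an isometry which preserves $F$, so it also preserves $\nabla^2F$. We may therefore compute $\nabla^2F$ at $\diag\mu$, and by continuity we may take the $\mu_n$ distinct. The direction $e_{nn}$ contributes $f_{nn}$. For each of the $\beta$ directions $B_a$ at the position $k<l$, adding $tB_a$ changes only one $2\times2$ block. Its trace stays the same and its determinant decreases by $t^2/2$. Its eigenvalues are thus $\mu_k+u$ and $\mu_l-u$, where $u(\mu_k-\mu_l)+u^2=t^2/2$ and $u\to0$ with $t$. So
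\[
F(\diag\mu+tB_a)=f+\frac{t^2}2\,\frac{f_k-f_l}{\mu_k-\mu_l}+O(t^4),
\]
and summing over $a$ gives
\begin{equation}\label{lap}
\nabla^2F=\sum_nf_{nn}+\beta\sum_{k<l}\frac{f_k-f_l}{\mu_k-\mu_l}.
\end{equation}
The right side of eq.~(\ref{step1}) is therefore $\av{Lf}$. Taking $f$ of compact support in $\mathcal W$ and integrating by parts gives eq.~(\ref{FP}).
\end{proof}

Ref.~\cite{S99} takes $y_a=1$ on the diagonal. Its off-diagonal $y_a$ are either all equal, or functions of $|k-l|$, or all different. The curves (\ref{curves}) preserve these patterns, so the theorem contains all three cases (eqs.~(7), (9), (13), (17) and (20) there).

The $c_a=s(1-y_a)/y_a$ are constants of the motion, so the parameter $\phi$ can be taken as $\tau$ plus any function of them. For a single off-diagonal variance, eq.~(12) of Ref.~\cite{S99} is the choice $\phi=\tau-(2\Omega^2)^{-1}\log(1+|c|)$. For several variances one may replace $|c|$ by the geometric mean of the nonzero $|c_a|$. The products in eqs.~(19) and (21) of that paper have to be read as such geometric means.

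The remark in Ref.~\cite{S99} on weakly perturbed unitary matrices follows in the same way. Let $U=U_0e^{iX}$, with $U_0$ unitary (and symmetric if $\beta=1$), $X=\sum_a\sigma_a\xi_aB_a$ and $d\sigma_a^2/d\tau=2/\alpha$. Let $F(X)$ be the value of a symmetric trigonometric polynomial $f$ at the eigenphases $\mu_n$ of $U$. As before, $d\av F/d\tau=\av{\nabla^2F}/\alpha$. To compute $\nabla^2F(0)$, take $U_0$ diagonal. The factor $e^{itB_a}$ keeps the determinant of the $2\times2$ block and multiplies its trace by $\cos(t/\sqrt2)$, whence $u=\frac{t^2}4\cot\frac{\mu_k-\mu_l}2+O(t^4)$. Thus, for fixed $N$ and $f$,
\[
\frac{d\av f}{d\tau}=\frac1\alpha\Big\langle\sum_nf_{nn}+\frac\beta2\sum_{k<l}(f_k-f_l)\cot\frac{\mu_k-\mu_l}2\Big\rangle+O\Big(\sum_a\sigma_a^2\Big).
\]
Here the expression averaged is again a symmetric trigonometric polynomial, so both averages differ from their values at $X=0$ by $O(\sum_a\sigma_a^2)$. This is eq.~(22) of Ref.~\cite{S99} in weak form, with its error term.

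\section{Calculation of $P(\mu,\phi)$}\label{sec:P}

To solve eq.~(\ref{FP}) we do not have to discuss boundary conditions at coinciding levels. Let $\hat V$ be an independent SG matrix, with density (\ref{rho}) at $y_a\equiv1$. Along a curve (\ref{curves}), for $t\ge0$, we have the equality in law
\begin{equation}\label{add}
H(\phi_0+t)=e^{-\Omega^2t}H(\phi_0)+\Omega^{-1}\sqrt{1-e^{-2\Omega^2t}}\;\hat V .
\end{equation}
Both sides have independent Gaussian coordinates, and by eq.~(\ref{sigma}) their means and variances agree. Since $\hat V$ is invariant, we may diagonalize $H(\phi_0)$ on the right. This gives the solution used in Ref.~\cite{S99},
\begin{equation}\label{CK}
P(\mu,\phi_0+t)=\int P_{\rm SG}(\mu,t\,|\,\mu_0)\,P(\mu_0,\phi_0)\,d\mu_0 ,
\end{equation}
where $P_{\rm SG}$ is the eigenvalue density in the SG case started from $\diag\mu_0$. Results for SG perturbations \cite{Mehta,PS} can therefore be used with $t=\phi-\phi_0$. As $t\to\infty$, $H$ tends in law to $\hat V/\Omega$.

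The initial density in eq.~(\ref{CK}) depends on the curve, so the theorem does not make $P$ a function of $\phi$ alone. For example,
\[
\av{\Tr H^2}=e^{-2\Omega^2\tau}\Tr H_0^2+\sum_a\sigma_a^2
\]
involves the arithmetic mean of the $c_a$, which their geometric mean does not determine.

\section{Polynomial Case}\label{sec:poly}

We now take $\Omega^2=1/N$ and vary only $\tau$. In these units the steady state has a width of order $N$ and a level spacing of order one. We assume that the $V_a$ are independent and symmetrically distributed, that $\langle e^{V_a^2/b^2}\rangle\le2$ for some $b$ independent of $N$, and that the off-diagonal $V_a$ have variance $1/\alpha$. The diagonal variances may be different.

These assumptions cover the polynomial case worked out in Ref.~\cite{S99}. There the elements have densities proportional to $e^{-Q}$, with one fixed even polynomial $Q$ on the diagonal and another off it. They also cover the GG ensemble with two fixed variances. Note that $\alpha$ is determined by the variance, not by the quadratic coefficient of $Q$. We do not treat the basis-invariant non-Gaussian ensembles also mentioned in Ref.~\cite{S99}.

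To examine the levels near an energy $E$ with resolution $\eta$, we use the observables
\[
F_E(H)=\Phi(\Tr G_1,\dots,\Tr G_p),\qquad G_r=\Big(\frac{H-E}\eta-w_r\Big)^{-1}.
\]
The $w_r$ are fixed non-real numbers, and $\Phi$ is a smooth real function on $\mathbb C^p$ whose derivatives of orders one to four are bounded. It may depend on $H_0$ and, measurably, on $E$, provided these bounds are uniform. Joint statistics of the levels of $H_0$ and $H$ are thereby included. Let
\[
Z_E=\frac{d}{d\tau}\av{F_E}-\av{Lf_E}
\]
be the error in the F-P equation. Write $\kappa=h/\Omega$, so that $\kappa^2\le\min(2\tau,N)$, and let $\hat H$ be the matrix (\ref{model}) with $\hat V$ in place of $V$.

\begin{theorem}\label{thm2}
Under the above assumptions, and with $R=N\epsilon+N^2\kappa^2\epsilon^3$,
\begin{equation}\label{bounds}
\int|Z_E|\,dE\le CR,\qquad \int\big|\langle F_E(H)\rangle-\langle F_E(\hat H)\rangle\big|\,dE\le C\kappa^2R
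\end{equation}
in each of the following situations.

(a) $H_0$, $\tau>0$ and $\eta>0$ are arbitrary, and $\epsilon=1/\eta$.

(b) $\eta=1$, $0<\tau\le T$ and $\epsilon=N^{-1/2}$. Moreover $H_0$ is delocalized, in the sense that its eigenvalues $\lambda_n$ and orthonormal eigenvectors $\psi_n$ satisfy
\begin{equation}\label{deloc}
\sum_{n:\,\lambda_n\in I}|\psi_n(k)|^2\le b_0N^{-1/2}
\end{equation}
for every $k$ and every interval $I$ of length $\sqrt N$.

The constant $C$ depends only on $\alpha$, $b$, the $w_r$ and the bounds on $\Phi$, and in (b) also on $b_0$ and $T$.
\end{theorem}

\begin{proof}
Since $\dot H=-\Omega^2H+V/\kappa$, eq.~(\ref{lap}) gives
\begin{equation}\label{Z}
Z_E=\sum_a\av{\kappa^{-1}V_a\,\partial_aF_E-\alpha^{-1}\partial_a^2F_E}.
\end{equation}
Let $H_{a,\theta}$ be $H$ with $V_a$ replaced by $\theta V_a$. We expand the $a$-th term in $V_a$ about $0$, using that $V_a$ is independent of $H_{a,0}$ and that its odd moments vanish. For a diagonal $a$ the term equals
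\[
\int_0^1\av{V_a^2\,\partial_a^2F_E(H_{a,\theta})}d\theta-\alpha^{-1}\av{\partial_a^2F_E(H)} .
\]
For an off-diagonal $a$ the second derivatives cancel, because $\av{V_a^2}=1/\alpha$, and the term equals
\[
\kappa^2\int_0^1\av{\Big[\tfrac12(1-\theta)^2V_a^4-\alpha^{-1}(1-\theta)V_a^2\Big]\partial_a^4F_E(H_{a,\theta})}d\theta .
\]
The appendix shows that, in both (a) and (b),
\begin{equation}\label{key}
\Big\langle(1+V_a^4)\int|\partial_a^jF_E(H_{a,\theta})|\,dE\Big\rangle\le C\epsilon^{j-1}\qquad(j=2,4;\ 0\le\theta\le1).
\end{equation}
There are $N$ diagonal terms and at most $N^2$ others, so the first bound follows.

For the second bound, replace the $V_a$ by the $\hat V_a$ one at a time. Every intermediate ensemble satisfies our assumptions, after enlarging $b$ if necessary. The variables $V_a$ and $\hat V_a$ share their first moment on the diagonal and their first three moments off it. By Taylor's formula and eq.~(\ref{key}), a replacement changes the average by at most $C\kappa^2\epsilon$ or $C\kappa^4\epsilon^3$ respectively, in $L^1(dE)$. Summing over $a$ finishes the proof.
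\end{proof}

Dividing eq.~(\ref{bounds}) by $N$ bounds the average errors over any energy window of length $N$. For bounded $\tau$, both tend to zero for every $H_0$ if $\eta\gg N^{1/3}$. For delocalized $H_0$ they are $O(N^{-1/2})$ at $\eta=1$. Condition (\ref{deloc}) holds, for instance, if $|\psi_n(k)|^2=O(1/N)$ and each interval of length $\sqrt N$ contains $O(\sqrt N)$ eigenvalues.

Unequal off-diagonal variances can be handled as in section~\ref{sec:gg}. One uses eq.~(\ref{sigma}) with independent, symmetric, uniformly sub-Gaussian $\xi_a$ of variance one. The error in the F-P equation along the curve is then $\alpha^{-1}\sum_a\langle\sigma_a^{-1}\xi_a\partial_aF_E-\partial_a^2F_E\rangle$, and the second derivatives cancel in every term. The same proof gives the first bound in eq.~(\ref{bounds}) with $\kappa=\max_a\sigma_a$, provided in case (b) that this maximum stays bounded.

Some restriction on $H_0$ is necessary at the scale of the level spacing. Let $H_0$ be diagonal, and let the diagonal $V_a$ have variance $v\ne1/\alpha$. As $\tau\to0$, eq.~(\ref{Z}) tends to $(v-1/\alpha)\sum_nf_{nn}$, a fixed multiple of the diffusion term for every $N$. Take $H_0=\diag(1,\dots,N)$ and $f=\sum_n[(\mu_n-E)^2+1]^{-1}$. In the bulk, $\sum_nf_{nn}$ approaches a nonzero periodic function of $E$. So $\int|Z_E|\,dE$ is at least of order $N$ for small $\tau$, and (b) fails without condition (\ref{deloc}).

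The shape of the distribution can survive as well. For $H_0=\diag(0,N^2,\dots,N^2)$ and fixed $\tau$, a Schur complement and the bound $\|V\|=O(\sqrt N)$ show that the lowest level is $\sqrt{2\tau}\,V_{11}+o(1)$ in probability. Its limiting law is not Gaussian unless that of $V_{11}$ is. The large-$N$ assertion of Ref.~\cite{S99} therefore cannot hold for all initial conditions at this resolution.

\section{Conclusion}\label{sec:concl}

The single-parameter F-P equation for GG ensembles follows from two facts. Increasing all variances equally generates the Laplacian, and the Laplacian of a function of the eigenvalues can be read off from $2\times2$ blocks. Because the variances cancel before the matrix is diagonalized, one argument covers all variance patterns and both symmetry classes.

For non-Gaussian elements only the integration by parts changes, and its error is the sum (\ref{Z}). We have bounded this sum after an average over energy. At the scale of the level spacing we needed bounded $\tau$ and a delocalized initial matrix. We have not considered fixed-energy estimates, or correlations at three or more values of the parameter.

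\appendix
\section{}

We prove eq.~(\ref{key}). For a Hermitian matrix $A$ put
\[
K=\Big(1+\frac{(A-E)^2}{\eta^2}\Big)^{-1/2},\qquad \delta(A)=\sup_{E,k}K_{kk}\le1 .
\]
The first estimate is
\begin{equation}\label{A1}
\int|\partial_a^jF_E(A)|\,dE\le C\big(\delta(A)/\eta\big)^{j-1},\qquad 1\le j\le4 .
\end{equation}
Let $G$ be one of the $G_r$, evaluated at $A$, and let $B_a$ be at the position $(k,l)$, possibly with $k=l$. Put $q=(K^2)_{kk}+(K^2)_{ll}$. Then $q\le2\delta$ and $\int q\,dE=2\pi\eta$. For real $x$ we have $|x-w_r|^{-1}\le C(1+x^2)^{-1/2}$. The spectral decomposition and the Cauchy-Schwarz inequality then give $|G_{mn}|\le C\delta$ and $|(G^2)_{mn}|\le Cq$ for $m,n\in\{k,l\}$. Hence
\[
|\partial_a^j\Tr G|=j!\,\eta^{-j}\big|\Tr\big[G^2B_a(GB_a)^{j-1}\big]\big|\le C\eta^{-j}\delta^{j-1}q .
\]
By the chain rule and $q\le2\delta$, the same bound holds for $|\partial_a^jF_E|$. Integrating over $E$ gives eq.~(\ref{A1}). Since $\delta\le1$, this proves eq.~(\ref{key}) in case (a).

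In case (b), put $A_0=e^{-\tau/N}H_0$. This matrix satisfies condition (\ref{deloc}) with $b_0$ replaced by $\lceil e^T\rceil b_0$. The second estimate is that, for $\eta=1$,
\begin{equation}\label{A2}
\|A-A_0\|\le C_0\sqrt N\quad\Longrightarrow\quad\delta(A)\le CN^{-1/2},
\end{equation}
where $C$ also depends on $C_0$. As quadratic forms, $(A_0-E)^2\le2(A-E)^2+2C_0^2N$. Also $(1+x^2)^{-1/2}\le N^{-1/2}+2N/(x^2+N)$, as one sees by separating $|x|\ge\sqrt N$ from $|x|<\sqrt N$. Inversion reverses the order of positive matrices, so
\[
K\le N^{-1/2}+\frac{2N}{(A-E)^2+N}\le N^{-1/2}+\frac{CN}{(A_0-E)^2+N}.
\]
Divide the real line into intervals of length $\sqrt N$, starting at $E$. By condition (\ref{deloc}), each diagonal element of the last fraction is at most $CN^{-1/2}\sum_{m\ge0}(1+m^2)^{-1}$. This proves eq.~(\ref{A2}).

Finally we use a standard norm bound (Theorem 4.4.5 of Ref.~\cite{Vershynin}). If an $N\times N$ matrix has independent centered real elements $x$ with $\langle e^{x^2/b^2}\rangle\le2$, its norm is at most $Cb\sqrt N$ with probability at least $1-2e^{-N}$. Applying this to the triangular parts of the real and imaginary parts of $V$, we get $\|V\|\le C\sqrt N$ outside an event of probability at most $Ce^{-N}$.

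Outside that event,
\[
\|H_{a,\theta}-A_0\|\le\kappa(\|V\|+|V_a|)\le C\sqrt N,
\]
so eq.~(\ref{A2}) applies. On that event we use $\delta\le1$, and the Cauchy-Schwarz inequality bounds its contribution to eq.~(\ref{key}) by $Ce^{-N/2}$. Together with eq.~(\ref{A1}), this proves eq.~(\ref{key}) in case (b).

\end{document}
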